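\documentclass{autart}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Lag}{\mathsf{L}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{State Feedback Achieves the Entropy Limit of Single-Input Linear Plants under Bounded Input Disturbances Within a Factor of $\eu$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropy arguments, such as those behind the $\mathcal{L}_p$ bounds of Fang and Zhu, limit the performance of every causal controller but do not provide a controller. We prove a converse for controllable single-input linear time-invariant plants with state feedback and a disturbance at the plant input. For every closed convex specification (hard constraints with the origin in their interior, an average cost vanishing at the origin, or both), the largest tolerable disturbance amplitude is at least $1/\eu$ times the amplitude permitted by the entropy bound. The constant depends on neither the plant nor the specification, and it is the best such constant. The proof rests on an exact conservation law: the disturbance envelopes that feedback can tolerate form an iterated Steiner symmetral of the specification, and therefore have the same volume. It follows that the $\mathcal{L}_p$ bounds given by the unstable poles and by the nonminimum-phase zeros are tight within a factor of $\eu$ for i.i.d.\ uniform disturbances and all $1\le p\le\infty$, and within a factor of $13$ for i.i.d.\ maximum-entropy disturbances of order $p\ge2$. We also show that, for a plant with a pole outside the unit circle and an i.i.d.\ disturbance of finite variance and entropy, the bound on the error is exact if and only if $p=2$ and the disturbance is Gaussian.
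\end{abstract}

\end{frontmatter}

\section{Introduction}

The Bode integral \citep{bode} describes a restriction that no linear controller can escape. For quadratic criteria it comes with a converse, since spectral factorization produces a controller whenever the logarithmic integral leaves room for one. This converse is what allows the integral to be read as the price of instability, rather than as one obstruction among possibly many.

Information theory has extended the restriction to arbitrary causal controllers \citep{zang,mdd,md,okano}. In particular, \citet{fz} bounded the $\mathcal{L}_p$ norm of the error from below, for every $1\le p\le\infty$, in terms of the unstable poles of the plant and the entropy of the disturbance. They gave a parallel bound on the output in terms of the nonminimum-phase zeros, and they left open how tight the bounds are and how to approach them. Matching designs are available for quadratic costs; see, e.g., \citet{bmf,kh}. For peak criteria, optimal controllers are described by linear programs \citep{dp} or by recursions on sets \citep{br,shamma}, and nonlinear feedback is known to help for some plants and not for others \citep{ds,stoorvogel}. These descriptions do not reveal whether the optimum stays near the entropy bound as the order of the plant grows. For linear controllers it does not (see Section~\ref{sec:special}).

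In this paper, we prove a converse to the entropy bound for all convex specifications at once. The plant is controllable, linear time-invariant (LTI) and has one input; the disturbance is added to that input, and the state is measured. To each specification we attach a number $H$, the largest conditional entropy of the input given the state among stationary trajectories that meet the specification. The entropy argument shows that disturbances of amplitude greater than $2^H/2$ cannot be tolerated. Our main result, Theorem~\ref{main}, is that the largest tolerable amplitude $\delta^\star$ satisfies
\begin{equation}\label{headline}
\frac{2^{H}}{2\eu}\le\delta^\star\le\frac{2^{H}}{2},
\end{equation}
and that neither constant can be improved. In this setting, then, all obstructions other than entropy together cost at most one nat per sample.

For $\mathcal{L}_p$ specifications, $H$ reproduces the bounds of \citet{fz}, and we obtain controllers that approach them within absolute constants for the disturbances named in the abstract (Theorem~\ref{lp}). For example, the optimal peak gain from the disturbance to the error lies between $1$ and $\eu$ times the product of the magnitudes of the unstable poles, whatever their number and location. For independent and identically distributed (i.i.d.) disturbances, we also determine when the bounds are exact (Theorem~\ref{rigid}).

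The remainder is arranged as follows. Section~2 collects the tools that we cite. Section~3 contains the results and their proofs, and Section~4 concludes.

Several ingredients have precedents outside control. Theorem~\ref{conservation} is a continuous counterpart of the fact that a set family order-shatters exactly as many sets as it has members \citep{ars}. Discarding the short chords of a convex body is the basic step of \citet{banaszczyk}. In their proof of the Koml\'os conjecture, \citet{gfl} view that step as a section of a Steiner symmetral and apply Jensen's inequality at the mean absolute height. We borrow this viewpoint, but we keep track of volume and entropy instead of directional variation, and we exploit time invariance. The constant $\eu$ is that of the classical inscribed-box estimate for bodies symmetric in the coordinate hyperplanes; cf.\ \citet{bambah}. Finally, \citet{el} relate maximum-entropy control to robustness under a different class of perturbations. We are not aware of an earlier result of the form \eqref{headline}.

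\section{Preliminaries}

Boldface letters denote random quantities, and plain letters denote their values. Logarithms have base $2$, and $\eu$ is Euler's number. We write $\|\bx\|_p=(\E|\bx|^p)^{1/p}$, with the essential supremum for $p=\infty$. Differential entropy $h$ is taken to be $-\infty$ in the absence of a density; it is well defined and less than $+\infty$ whenever the first moment is finite. The entropy rate is $h_\infty(\bd)=\limsup_{k\to\infty}h(\bd_0,\ldots,\bd_{k-1})/k$. We use the standard properties of these notions \citep{ct}, including the following one.

\begin{lem}\label{maxent}
Let $c_p=2\Gamma(1+1/p)(p\eu)^{1/p}$ for $1\le p<\infty$, and let $c_\infty=2$. A real random variable with $\|\bx\|_p\le\mu$ satisfies $h(\bx)\le\log(c_p\mu)$. Equality holds exactly for the density proportional to $\exp(-|x|^p/(p\mu^p))$, or the uniform density on $[-\mu,\mu]$ if $p=\infty$.
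\end{lem}

We call this density the maximum-entropy density of order $p$. Note that $c_1=2\eu$. Also $c_p\ge2$, as is seen by applying the lemma to a uniform variable.

The Mahler measure of a nonzero real polynomial $q(\zeta)=\rho\zeta^\nu\prod_i(1-\lambda_i\zeta)$ is
\[
M(q)=|\rho|\prod_i\max\{1,|\lambda_i|\}.
\]
It is the geometric mean of $|q|$ on the unit circle. The next lemma consists of two theorems of Szeg\H{o}, applied to the weight $|q|^2$ \citep{gs}.

\begin{lem}\label{szego}
Let $q\neq0$ have degree at most $n$, and let $Q_N$ be the $(N+n)\times N$ matrix of convolution with its coefficients. Then $\Delta_N=\det(Q_N^{\mathrm T}Q_N)^{1/2}$ satisfies $\Delta_N^{1/N}\to M(q)$. Moreover, $M(q)$ is the infimum, over real polynomials $g$ with $g(0)=1$, of the Euclidean norm of the coefficients of $qg$.
\end{lem}

\begin{defn}
Let $\mathcal K\subset\R^N$ be compact and convex. Its Steiner symmetral $\St_j\mathcal K$ consists of the points $s$ such that the line through $s$ parallel to the $j$th axis meets $\mathcal K$ in a nonempty interval of length at least $2|s_j|$.
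\end{defn}

The set $\St_j\mathcal K$ is compact and convex, and has the same volume as $\mathcal K$ \citep{schneider}. It is invariant under a change of sign of the $j$th coordinate, and it inherits any such invariance of $\mathcal K$ in the other coordinates.

\section{Achievable Bounds in Feedback Control Systems}

We consider the loop
\begin{equation}\label{plant}
\bx_{k+1}=A\bx_k+B\be_k,\qquad \mathbf y_k=C\bx_k,\qquad \be_k=\mathbf z_k+\bd_k,\qquad k\ge0,
\end{equation}
where $\bx_k\in\R^n$, the other signals are scalar, $(A,B)$ is controllable, and $C\ne0$. The control $\mathbf z_k$ is a measurable function of $\bx_0,\ldots,\bx_k$ and, possibly, of a random seed. The initial state and the seed are jointly independent of $\{\bd_k\}$. We assume that $\E|\bx_0|^2<\infty$ and $\sup_k\E\bd_k^2<\infty$. A controller is \emph{stabilizing} if $\sup_k\E|\bx_k|^2<\infty$. Output feedback is discussed in Section~\ref{sec:output}.

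Since $B\neq0$, the controller knows $\bd_0,\ldots,\bd_{k-1}$ at time $k$. It can cancel any part of $\bd_k$ that is a known function of these values, and this does not change the entropy rate. In the state-feedback results below, the hypotheses on the disturbance may therefore be imposed on the part that remains.

We use controllable canonical coordinates, in which $x_k=(w_{k-n},\ldots,w_{k-1})$ for a scalar sequence $\{w_k\}$. With $\Lag$ denoting the unit delay,
\begin{equation}\label{canonical}
e_k=a(\Lag)w_k,\qquad y_k=b(\Lag)w_k,\qquad w_k=u_k+d_k.
\end{equation}
Here $a(\zeta)=\det(I-\zeta A)=1+\sum_{i=1}^na_i\zeta^i$, and choosing $z_k$ is equivalent to choosing $u_k=z_k-\sum_{i=1}^na_iw_{k-i}$. If $\rho$ is the first nonzero Markov parameter and $\varphi_i$ are the finite zeros of the plant, counted with multiplicity, then
\begin{equation}\label{mahler}
M(a)=\prod_i\max\{1,|\lambda_i(A)|\},\qquad M(b)=|\rho|\prod_i\max\{1,|\varphi_i|\}.
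\end{equation}

We begin with a finite horizon. At steps $j=1,\ldots,N$, the controller chooses $u_j$ knowing $d_1,\ldots,d_{j-1}$, and then $w_j=u_j+d_j$. Call $s\in\R^N$ a \emph{tolerable envelope} for $\mathcal K\subset\R^N$ if some such rule ensures $w\in\mathcal K$ whenever $|d_j|\le|s_j|$ for all $j$.

\begin{thm}\label{conservation}
If $\mathcal K\subset\R^N$ is compact and convex, then its set of tolerable envelopes is $\St_1\St_2\cdots\St_N\mathcal K$. In particular, this set has the same volume as $\mathcal K$. The control rules can be taken to be Borel measurable.
\end{thm}

\begin{pf}
Put $\mathcal K_N=\mathcal K$ and $\mathcal K_{j-1}=\St_j\mathcal K_j$. We claim that $(w_1,\ldots,w_j,s_{j+1},\ldots,s_N)\in\mathcal K_j$ if and only if, once $w_1,\ldots,w_j$ have occurred, the controller can ensure $w\in\mathcal K$ against all $|d_i|\le|s_i|$, $i>j$. This is clear for $j=N$.

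Suppose that it holds for $j$. Given $w_1,\ldots,w_{j-1}$, the values of $w_j$ from which the controller can succeed form the compact interval
\[
I=\{t:(w_1,\ldots,w_{j-1},t,s_{j+1},\ldots,s_N)\in\mathcal K_j\}.
\]
Success requires exactly that $[u_j-|s_j|,u_j+|s_j|]\subset I$. Such a $u_j$ exists if and only if $I$ is nonempty and has length at least $2|s_j|$, which is the claim for $j-1$. The midpoint of $I$ is then a valid choice. It is a Borel function of the past, because the endpoints of $I$ are semicontinuous. \qed
\end{pf}

The next lemma uses this conservation law to convert entropy into tolerance.

\begin{lem}\label{convert}
Let $V:\R^N\to[0,\infty]$ be convex with compact sublevel sets. Let $\bw\in\R^N$ satisfy $\E V(\bw)<\infty$ and $h(\bw)>-\infty$. Then the set $\{V\le\E V(\bw)\}$ has a tolerable envelope $s$ with positive entries and
\begin{equation}\label{product}
\prod_{j=1}^N(2\eu s_j)\ge2^{h(\bw)}.
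\end{equation}
\end{lem}

\begin{pf}
Define an operation on the $j$th coordinate by
\[
(\sigma_jV)(\ldots,t,\ldots)=\min_{u}\max\{V(\ldots,u+t,\ldots),\,V(\ldots,u-t,\ldots)\}.
\]
The minimum is attained by compactness. The result is convex, being a partial minimum of a convex function, and $\{\sigma_jV\le G\}=\St_j\{V\le G\}$ for every finite $G$. Hence $V^\sharp=\sigma_1\cdots\sigma_NV$ is convex and even in each coordinate. By Theorem~\ref{conservation}, $\{V^\sharp\le G\}$ is the set of tolerable envelopes for $\{V\le G\}$, and the two sets have the same finite volume.

Consequently $V$ and $V^\sharp$, restricted to where they are finite, push Lebesgue measure forward to the same $\sigma$-finite measure on $[0,\infty)$. Since $\bw$ has a density, the law of $V(\bw)$ has a density $\psi$ with respect to that measure. Setting $\psi(\infty)=0$, both $\psi\circ V$ and $\psi\circ V^\sharp$ are probability densities on $\R^N$. Let $\bs$ have the second of them. Then $V^\sharp(\bs)$ has the law of $V(\bw)$. A convex function with compact sublevel sets grows at least linearly, so $\bw$ and $\bs$ have finite first moments. Nonnegativity of relative entropy gives
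\[
h(\bw)\le-\E\log\psi(V(\bw))=-\E\log\psi(V^\sharp(\bs))=h(\bs).
\]
Put $s_j=\E|\bs_j|$. Lemma~\ref{maxent} with $p=1$ yields $h(\bs)\le\sum_jh(\bs_j)\le\sum_j\log(2\eu s_j)$, which proves \eqref{product}. By Jensen's inequality and evenness,
\[
V^\sharp(s)\le\E V^\sharp(|\bs_1|,\ldots,|\bs_N|)=\E V(\bw),
\]
so $s$ is tolerable. \qed
\end{pf}

We now return to the infinite horizon. A \emph{specification} consists of a level $\gamma>0$ and a lower semicontinuous convex function $\ell:\R^n\times\R\to[0,\infty]$ that vanishes at the origin and is finite near it. A closed loop \emph{meets} the specification if it is stabilized and, for some $k_0$,
\begin{equation}\label{meets}
\limsup_{T\to\infty}\frac1T\sum_{k=k_0}^{k_0+T-1}\E\,\ell(\bx_k,\be_k)\le\gamma.
\end{equation}
The value $\infty$ expresses hard constraints, which must then hold almost surely at every $k\ge k_0$. No symmetry or smoothness is required.

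\begin{defn}
A random pair $(\bx,\be)$ with finite first moments is \emph{invariant} if $A\bx+B\be$ has the law of $\bx$. The \emph{entropy limit} of the specification is
\[
H=\sup\{h(\be|\bx):(\bx,\be)\text{ is invariant and }\E\,\ell(\bx,\be)\le\gamma\}.
\]
\end{defn}

We identify $(x_k,e_k)$ with the window $W_k=(w_{k-n},\ldots,w_k)$ and write $\ell(W_k)$ accordingly. Every integrable stationary process $\{\bw_k\}$ gives an invariant pair, with $h(\be|\bx)=h(\bw_0|\bw_{-n},\ldots,\bw_{-1})$. Conversely, every invariant pair extends to a stationary Markov process of order $n$, for which
\begin{equation}\label{markov}
h(\bw_1,\ldots,\bw_N)\ge h(\bw_1,\ldots,\bw_N|\bx_1)=Nh(\be|\bx).
\end{equation}

\begin{thm}\label{main}
Consider the loop \eqref{plant} and a specification with entropy limit $H$.
\begin{itemize}
\item[(a)] If some controller meets the specification, then $h_\infty(\bd)\le H$.
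\item[(b)] Let $0<\delta<2^H/(2\eu)$. There are an integer $N$ and a deterministic time-invariant controller, using the current state and the last $N-1$ disturbances, with the following property. For every initial state and every sequence with $|d_k|\le\delta$, the states $x_k$, $k\ge n$, lie in a fixed bounded set, and
\begin{equation}\label{pathwise}
\sum_{k=k_0}^{k_0+T-1}\ell(x_k,e_k)\le(T+N)\gamma\qquad(k_0\ge n,\ T\ge1).
\end{equation}
\item[(c)] In (b), $\eu$ cannot be replaced by a smaller constant valid for all plants and specifications, even if one asks only that the specification be met for i.i.d.\ disturbances uniform on $[-\delta,\delta]$.
\end{itemize}
\end{thm}

\begin{pf}
(a) We may assume that $h_\infty(\bd)>-\infty$. Conditioning on the initial state, the seed and the past disturbances gives $h(\be_k|\bx_k)\ge h(\bd_k|\bd_0,\ldots,\bd_{k-1})$. Let $\boldsymbol\tau$ be independent of the loop and uniform on $\{k_0,\ldots,k_0+T-1\}$. Then
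\[
h(\be_{\boldsymbol\tau}|\bx_{\boldsymbol\tau})\ge\frac1T\sum_{k=k_0}^{k_0+T-1}h(\bd_k|\bd_0,\ldots,\bd_{k-1}).
\]
The pairs $(\bx_{\boldsymbol\tau},\be_{\boldsymbol\tau})$ have bounded second moments, by stability and $B\ne0$. Choose $T\to\infty$ so that the right-hand side tends to $h_\infty(\bd)$ and the pairs converge in law to some $(\bx,\be)$. The limit is invariant, since the laws of $\bx_{\boldsymbol\tau}$ and $\bx_{\boldsymbol\tau+1}$ are within $1/T$ in total variation. Lower semicontinuity gives $\E\,\ell(\bx,\be)\le\gamma$.

Finally, if $\phi$ is the standard Laplace density and $D$ denotes relative entropy, then
\[
h(\be|\bx)=-\E\log\phi(\be)-D(P_{\bx,\be}\,\|\,P_{\bx}\otimes\phi).
\]
Along our sequence the first term converges by uniform integrability, and $D$ is jointly lower semicontinuous under weak convergence. Hence $h_\infty(\bd)\le h(\be|\bx)\le H$.

(b) The envelope in Lemma~\ref{convert} is large only on average. We make it constant in time by superposing all time shifts of one finite-horizon rule.

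Choose a pair admissible in the definition of $H$ such that $\theta=2\eu\delta\,2^{-h(\be|\bx)}<1$, and let $\{\bw_k\}$ be its Markov extension. For $N>2n$, let $\partial=\{1,\ldots,n\}\cup\{N-n+1,\ldots,N\}$, and define on $\R^N$
\[
V(w)=\sum_{j=n+1}^N\ell(W_j)+\frac1{\sqrt N}\sum_{j=1}^N|w_j|+\sqrt N\sum_{j\in\partial}|w_j|.
\]
This function is convex with compact sublevel sets, and
\[
\E V(\bw_1,\ldots,\bw_N)\le G_N:=N\gamma+(2n+1)\sqrt N\,\E|\bw_0|.
\]
By Lemma~\ref{convert}, there are $s_j>0$ and Borel functions $U_j$ such that the vector with entries
\[
\xi_j(t_1,\ldots,t_j)=U_j(t_1,\ldots,t_{j-1})+s_jt_j
\]
satisfies $V(\xi)\le G_N$ for all $t\in[-1,1]^N$. By \eqref{product}, \eqref{markov} and the inequality of arithmetic and geometric means,
\[
\alpha:=\frac{\delta}{s_1+\cdots+s_N}\le\frac\theta N.
\]
With $d_k=0$ for $k<0$, define the controller by
\begin{equation}\label{controller}
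u_k=\alpha\sum_{j=1}^NU_j(d_{k-j+1}/\delta,\ldots,d_{k-1}/\delta).
\end{equation}

For each integer $i$, let $\xi^{(i)}_j=\xi_j(d_{i+1}/\delta,\ldots,d_{i+j}/\delta)$ for $1\le j\le N$, and let $\xi^{(i)}_j=0$ for other $j$. Let $W^{(i)}_j=(\xi^{(i)}_{j-n},\ldots,\xi^{(i)}_j)$. Since $\alpha\sum_js_j=\delta$, we have $w_k=u_k+d_k=\alpha\sum_j\xi^{(k-j)}_j$ for $k\ge0$. Thus, for $k\ge n$,
\[
W_k=\alpha\sum_{j=n+1}^NW^{(k-j)}_j+R_k,
\]
where $R_k$ is $\alpha$ times the sum of the $2n$ windows $W_j^{(k-j)}$ with $1\le j\le n$ or $N<j\le N+n$.

The bound $V(\xi^{(i)})\le G_N$ gives $|\xi^{(i)}_j|\le\sqrt NG_N$ for all $j$, so the state is bounded as claimed. It also gives $|\xi^{(i)}_j|\le G_N/\sqrt N$ for $j\in\partial$. These are the only nonzero entries that enter $R_k$. Hence $|R_k|=O(N^{-1/2})$, uniformly in $k$ and in the disturbance.

Now $W_k$ is a convex combination of $N-n$ windows with weight $\alpha$ each, the vector $R_k/(1-\theta)$ with weight $1-\theta$, and the origin. The function $\ell$ is continuous at the origin, being convex and finite near it. Therefore
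\[
\ell(W_k)\le\alpha\sum_{j=n+1}^N\ell\big(W^{(k-j)}_j\big)+\varepsilon_N,
\]
with constants $\varepsilon_N\to0$. Sum this over $T$ consecutive values of $k$. At most $T+N$ indices $i=k-j$ occur, and the windows belonging to each have total cost at most $G_N$. The sum is thus at most $(T+N)(\theta G_N/N+\varepsilon_N)$. The second factor tends to $\theta\gamma<\gamma$, so \eqref{pathwise} holds for large $N$.

(c) Take the delay line $a(\zeta)=1$. Let $\ell(W_k)=0$ if $\sum_{i=0}^n|w_{k-i}|\le n+1$, and $\ell(W_k)=\infty$ otherwise. Suppose that the disturbance is i.i.d.\ uniform with $\delta>1$. Under any controller, the conditional probability of $|\bw_k|>1$ given the past is at least $1-1/\delta$. The constraint therefore fails with positive probability at every $k\ge n$.

It remains to show that $\liminf_{n\to\infty}H\ge\log(2\eu)$. Fix $m$ and $0<\eta<1$. Concatenate independent blocks, each uniform on the $\ell_1$ ball of radius $(1-\eta)m$ in $\R^m$, and shift the sequence by a uniform random phase. This process is stationary. Each window has $\ell_1$ norm at most $(1-\eta)(n+1+2m)$, so the constraint holds for large $n$. Conditioning on the phase and on the whole past gives
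\[
H\ge\frac1m\log\frac{(2(1-\eta)m)^m}{m!}.
\]
The right-hand side tends to $\log(2\eu)$ as $m\to\infty$ and $\eta\to0$. \qed
\end{pf}

Let $\delta^\star$ be the supremum of the amplitudes $\delta$ for which one controller meets the specification against all disturbances with $|\bd_k|\le\delta$. Part~(b) gives the left inequality in \eqref{headline}, and part~(a), applied to uniform disturbances, gives the right one. The right one is an equality for $A=0$ and the constraint $|e_k|\le1$.

If the disturbance in (b) is stationary, then $(\bx_k,\be_k)$ has the same law for all $k\ge N+n$. In that case \eqref{pathwise} gives $\E\,\ell(\bx_k,\be_k)\le\gamma$ at each such time.

\subsection{$\mathcal L_p$ Bounds on the Plant Input and the Plant Output}

Let $r_k=q(\Lag)w_k$, where $q\ne0$ has degree at most $n$. The choices $q=a$ and $q=b$ give the error and the output, with $M(q)$ as in \eqref{mahler}. The \emph{$\mathcal L_p$ specification at level $\mu>0$} has $\gamma=1$ and $\ell=|r/\mu|^p$; for $p=\infty$ it is the hard constraint $|r|\le\mu$.

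\begin{lem}\label{evaluate}
For $1\le p\le\infty$, the entropy limit of this specification is $H=\log\big(c_p\mu/M(q)\big)$.
\end{lem}

\begin{pf}
Take an admissible pair and its Markov extension. By the Cauchy--Binet formula, some $N$ rows of $Q_N$ have a determinant of modulus at least $\Delta_N\binom{N+n}{n}^{-1/2}$. Apply these rows to $(\bw_1,\ldots,\bw_N)$. All but at most $2n$ of the resulting entries are values $\br_k$, and the others have first moments bounded independently of $N$. By \eqref{markov} and Lemma~\ref{maxent},
\[
Nh(\be|\bx)+\log\Delta_N-O(\log N)\le N\log(c_p\mu)+O(1).
\]
Lemma~\ref{szego} now gives the upper bound on $H$.

For the lower bound, let $\mathcal D_N$ be the $\ell_p$ ball of radius $\mu(N+n)^{1/p}$ in $\R^{N+n}$. The formula for its volume and Stirling's formula give $(\vol\mathcal D_N)^{1/N}\to c_p\mu$. By the Brunn--Minkowski inequality, its section by the range of $Q_N$ is the largest of all parallel sections. Its projection onto the $n$-dimensional orthogonal complement lies in a Euclidean ball of radius $\mu(N+n)$. Hence $\mathcal B_N=\{w\in\R^N:Q_Nw\in\mathcal D_N\}$ satisfies
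\[
\vol\mathcal B_N\ge\frac{\vol\mathcal D_N}{\Delta_N\,(2\mu(N+n))^n}.
\]
Concatenate independent blocks, each consisting of a uniform point of $\mathcal B_N$ followed by $n$ zeros. Add independent noise uniform on $[-\eta,\eta]$ to every entry, and shift by a uniform random phase. The resulting stationary process has $\|\br_0\|_p\le\mu'=\mu+\eta\sum_i|q_i|$, where $q_i$ are the coefficients of $q$. Conditioning on the phase and on the whole past gives
\[
h(\be|\bx)\ge\frac{\log\vol\mathcal B_N+n\log(2\eta)}{N+n}.
\]
Multiply the process by $\mu/\mu'$ to make it admissible. Then let $N\to\infty$, and finally $\eta\to0$. \qed
\end{pf}

For a given disturbance, let $J_p$ be the infimum of the levels $\mu$ at which the $\mathcal L_p$ specification can be met, and put
\[
F_p=\frac{M(q)\,2^{h_\infty(\bd)}}{c_p}.
\]
For stationary disturbances, $F_p$ is the bound of \citet{fz} on the error if $q=a$, and their bound on the output if $q=b$.

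\begin{thm}\label{lp}
Consider the loop \eqref{plant}, and let $1\le p\le\infty$. Then $J_p\ge F_p$. Moreover:
\begin{itemize}
\item[(a)] If $|\bd_k|\le\delta$ for all $k$, then $J_p\le2\eu\,\delta M(q)/c_p$. In particular, i.i.d.\ uniform disturbances satisfy
\[
F_p\le J_p\le\eu F_p.
\]
\item[(b)] If $2\le p<\infty$ and $\E(|\bd_k|^p\,|\,\bd_0,\ldots,\bd_{k-1})\le\delta^p$ almost surely for all $k$, then $J_p\le13\,\delta M(q)$. In particular, i.i.d.\ disturbances with the maximum-entropy density of order $p$ satisfy $F_p\le J_p\le13F_p$.
\end{itemize}
For i.i.d.\ disturbances, the same statements hold with $J_p$ replaced by the infimum of $\limsup_k\|\br_k\|_p$ over stabilizing controllers.
\end{thm}

\begin{pf}
The lower bound and (a) follow from Theorem~\ref{main} and Lemma~\ref{evaluate}.

For (b), take $\delta=1$ and write $\bd_k=\bd_k1_{\{|\bd_k|\le3\}}+\mathbf m_k+\bt_k$, where $\mathbf m_k$ is the conditional mean of $\bd_k1_{\{|\bd_k|>3\}}$ given the past. Then $|\mathbf m_k|\le3^{1-p}\le1/3$. The $\bt_k$ are martingale differences with conditional variance at most $3^{2-p}$, and $\|\bt_k\|_p\le4/3$.

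We superpose three controls. The first handles the bounded part by (a); since $c_p\ge2$, it contributes at most $3\eu M(q)+\varepsilon$. The second is $-\mathbf m_k$. The third is $(g(\Lag)-1)\bt_k$, where $g$ is chosen by Lemma~\ref{szego} so that the coefficient vector $\beta$ of $qg$ has Euclidean norm $|\beta|\le M(q)+\varepsilon$. The loop is stabilized, and the last part contributes $\sum_j\beta_j\bt_{k-j}$ to $\br_k$.

Let $X=\|\sum_j\beta_j\bt_{k-j}\|_p/|\beta|$. Taylor's formula and the elementary bound $p^22^{p-2}\le3^p$ give
\[
|x+t|^p\le|x|^p+p|x|^{p-2}xt+\tfrac12\,3^p\big(|x|^{p-2}t^2+|t|^p\big).
\]
Apply this to the successive partial sums of the normalized martingale, each of which has $\mathcal L_p$ norm at most $X$. The linear terms have mean zero, so
\[
X^p\le\tfrac12\,3^p\big(3^{2-p}X^{p-2}+(4/3)^p\big)=\tfrac12\big(9X^{p-2}+4^p\big).
\]
This forces $X\le4$. Minkowski's inequality gives $J_p\le(3\eu+4)M(q)\le13M(q)$. For the maximum-entropy density, $F_p=M(q)\|\bd_0\|_p$.

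For i.i.d.\ disturbances, all these controllers make the law of $\br_k$ eventually constant, so the upper bounds apply to $\limsup_k\|\br_k\|_p$. The lower bound applies because this quantity is at least $J_p$ for every stabilizing controller. \qed
\end{pf}

\subsection{Special Cases}\label{sec:special}

\subsubsection{When $p=2$}

For $V(w)=|Q_Nw|^2$, completing squares gives $V^\sharp(s)=\sum_j\pi_js_j^2$, where the $\pi_j$ are the pivots obtained by eliminating $w_N,\ldots,w_1$ in turn. Conservation of volume becomes $\prod_j\pi_j=\det(Q_N^{\mathrm T}Q_N)$, a finite-horizon form of the Kolmogorov--Szeg\H{o} and Bode formulas. In this sense, Steiner symmetrization extends spectral factorization from ellipsoids to all convex bodies.

\subsubsection{When $p=\infty$}

Theorem~\ref{main} and Lemma~\ref{evaluate} give the following.

\begin{cor}\label{peak}
For the loop \eqref{plant}, the infimum of the bounds on $\limsup_k\|\be_k\|_\infty$ that a stabilizing state feedback can guarantee against all disturbances with $|\bd_k|\le1$ lies in $[M(a),\eu M(a)]$. For the output, the corresponding infimum lies in $[M(b),\eu M(b)]$.
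\end{cor}

No statement of this kind holds for LTI controllers. Let $a(\zeta)=(1-\lambda\zeta)^n$ with $\lambda>1$ fixed. The sensitivity function of a stabilizing LTI controller equals $1$ at $\zeta=0$ and has a zero of order at least $n$ at $1/\lambda$. \citet{sz} proved, in a different normalization, that the absolute sum of the coefficients of any such power series is at least $c(\lambda)\sqrt n\,\lambda^n$, with $c(\lambda)>0$. This sum is the peak gain. The controllers \eqref{controller} come arbitrarily close to the bound $\eu\lambda^n$ or do better.

\subsection{When the Bounds Are Exact}

We next show that, with one exception, some gap in Theorem~\ref{lp} is unavoidable for each fixed plant with a pole, or a zero, outside the unit circle. The forward and backward representations used in the proof also arise in the study of non-Gaussian prediction and of additive noise models \citep{rosenblatt,hoyer}.

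\begin{thm}\label{rigid}
Let the disturbance in \eqref{plant} be i.i.d.\ with finite variance and finite entropy. Suppose that $q$ has a root in $0<|\zeta|<1$, and let $1\le p\le\infty$. Then $J_p=F_p$ if and only if $p=2$ and the disturbance is Gaussian.
\end{thm}

\begin{pf}
If $p=2$ and the disturbance is Gaussian, subtract its mean and apply the linear control $(g(\Lag)-1)\bd_k$. Lemma~\ref{szego} gives $J_2\le M(q)(\Var\bd_0)^{1/2}=F_2$.

Conversely, suppose that $J_p=F_p$. Factor $q=\rho\zeta^\nu q_{\mathrm s}q_{\mathrm u}$, where $q_{\mathrm s}(0)=1$ and $q_{\mathrm u}(\zeta)=\prod_{i=1}^m(1-\lambda_i\zeta)$ collects the factors with $|\lambda_i|>1$. Put $\bv_k=q_{\mathrm s}(\Lag)\bw_k$. After scaling and shifting $\br$, we may assume that $\br_k=q_{\mathrm u}(\Lag)\bv_k$. The optimal level is then $\mu=M2^{h(\bd_0)}/c_p$, where $M=\prod_{i=1}^m|\lambda_i|$.

\emph{A stationary optimizer.} Given a controller meeting level $\mu+\varepsilon$, shift $(\bv,\bd)$ by a uniform random time and take a weak limit, as in Theorem~\ref{main}(a). We obtain a two-sided stationary process with $\E|\bv_0|<\infty$ and $\|\br_0\|_p\le\mu+\varepsilon$. It has the following property, which is preserved by weak limits:
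\begin{equation}\label{causal}
\bd_k\text{ has the given law and is independent of }\big((\bv_j-\bd_j)_{j\le k},(\bd_j)_{j<k}\big).
\end{equation}
On the unit circle $1/q_{\mathrm u}$ has an absolutely summable Laurent series, so $\bv=q_{\mathrm u}(\Lag)^{-1}\br$. This bounds $\E|\bv_0|$ uniformly as $\varepsilon\to0$. A second weak limit gives an integrable stationary process satisfying \eqref{causal} and $\|\br_0\|_p\le\mu$.

\emph{Equality in the entropy bound.} For $l\ge m$, let $\mathbf X=(\bv_{-m},\ldots,\bv_{l-m-1})$ and $\mathbf X'=(\bv_{1-m},\ldots,\bv_{l-m})$. Their entropies are equal, and are finite by \eqref{causal}. The linear map $(\mathbf X,\bv_{l-m})\mapsto(\br_0,\mathbf X')$ has a determinant of modulus $M$. Hence
\[
h(\bd_0)+\log M\le h(\bv_{l-m}|\mathbf X)+\log M=h(\br_0|\mathbf X')\le h(\br_0)\le\log(c_p\mu).
\]
The two ends are equal. Thus $\br_0$ has the maximum-entropy density $f_{\br}$ of order $p$ and is independent of $\mathbf X'$. As $l$ is arbitrary, $\{\br_k\}$ is i.i.d.

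Now take $l=m$. Equality in the first inequality means that $\bv_0$ and $\bv_0-\bd_0$ are conditionally independent given $\mathbf X$. Distinct translates of the law of $\bd_0$ are distinct, so $\bv_0-\bd_0$ is a function of $\mathbf X$.

\emph{Comparison of densities.} Let $f_{\mathbf X}$ and $f_{\bd}$ be the densities of $\mathbf X$ and $\bd_0$. Computing the density of $(\mathbf X,\bv_0)$ in two ways gives
\[
f_{\mathbf X}(\mathbf X)\,f_{\bd}(\bd_0)=f_{\mathbf X}(\mathbf X')\,Mf_{\br}(\br_0)\qquad\text{almost surely}.
\]
After taking logarithms, each side is a sum of two independent terms, and the first terms have the same law. The characteristic functions of $\log f_{\bd}(\bd_0)$ and $\log(Mf_{\br}(\br_0))$ therefore agree near zero. The latter variable is an affine function of a gamma variable, or a constant if $p=\infty$, so its law is determined by its moments. The two laws thus coincide.

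For $t>0$ we have $\vol\{f_{\bd}>t\}=\E[1_{\{f_{\bd}(\bd_0)>t\}}/f_{\bd}(\bd_0)]$. It follows that $f_{\bd}$ and the density of $\br_0/M$ have superlevel sets of the same measure. Those of the latter are centered intervals, which minimize the second moment among sets of given measure. Integrating over the levels yields
\begin{equation}\label{variance}
\Var\bd_0\ge\Var\br_0/M^2.
\end{equation}

\emph{Gaussianity.} Let $\tilde q(\zeta)=\prod_{i=1}^m(1-\zeta/\lambda_i)$ and $\mathbf n_k=\tilde q(\Lag)\bv_k=\sum_j\beta_j\br_{k-j}$, where $\beta_j$ are the Laurent coefficients of $\tilde q/q_{\mathrm u}$. This function has modulus $1/M$ on the unit circle, so $\Var\mathbf n_k=\Var\br_0/M^2$. By \eqref{causal}, $\mathbf n_k-\bd_k$ is independent of $\bd_k$. By \eqref{variance} it must be constant, and so the $\mathbf n_k$ are independent.

The function $\tilde q/q_{\mathrm u}$ is not a monomial, so $\beta_j\beta_{j+k}\ne0$ for some $j$ and some $k\ge1$. For $i\ge2$, the joint cumulant of two copies of $\mathbf n_0$ and $2i-2$ copies of $\mathbf n_k$ vanishes. It equals
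\[
\kappa_{2i}\sum_j\beta_j^2\beta_{j+k}^{2i-2},
\]
where $\kappa_{2i}$ is the cumulant of order $2i$ of $\br_0$. Hence $\kappa_{2i}=0$ for $i\ge2$, and the odd cumulants vanish by symmetry. So $\br_0$ is Gaussian, which means that $p=2$. Then $\mathbf n_0$, and with it $\bd_0$, is Gaussian. \qed
\end{pf}

\subsection{From State Feedback to Output Feedback}\label{sec:output}

\citet{fz} let the controller observe only $\mathbf y_0,\ldots,\mathbf y_k$. Our lower bounds cover such controllers. The factor $\eu$ also carries over when the plant has a stable inverse with one step of delay.

\begin{cor}
Suppose that $CB\ne0$ and that all zeros of the plant lie in the open unit disk. Let $1\le p\le\infty$, let $\|\bx_0\|_p<\infty$, and let the disturbance be i.i.d.\ uniform on $[-\delta,\delta]$. Then the infimum of $\limsup_k\|\br_k\|_p$ over stabilizing output-feedback controllers lies in $[F_p,\eu F_p]$.
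\end{cor}

\begin{pf}
Solve $b(\Lag)\hat w_k=y_k$, $k\ge0$, recursively from zero initial values. This makes $\hat w_{k-1}$ available at time $k$. The difference $\tilde w_k=\hat w_k-w_k$ is a linear function of $x_0$ alone, and is $O(\chi^k|x_0|)$ for some $\chi<1$.

Apply $z_k=\hat u_k+\sum_{i=1}^na_i\hat w_{k-i}$. Here $\hat u_k$ is given by \eqref{controller}, with each $d_j$, $j\ge0$, replaced by $\hat d_j$, the value of $\hat w_j-\hat u_j$ clipped to $[-\delta,\delta]$. Substitution in \eqref{canonical} gives $\hat w_k-\hat u_k=d_k+a(\Lag)\tilde w_k$. Thus
\[
w_k=\hat u_k+\hat d_k+O(\chi^k|x_0|).
\]
The sequence $\hat u_k+\hat d_k$ is the bounded state-feedback response to the admissible disturbance $\hat d$. This proves stability and settles $p=\infty$. Since $\bx_0$ is independent of the disturbance, the law of each block of $\hat{\bd}$ of fixed length converges in total variation to that of i.i.d.\ uniform variables. The response is a fixed bounded function of such a block, so for $p<\infty$ its $p$th moment converges to the state-feedback value. \qed
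\end{pf}

\subsection{Generality of the Achievable Bounds}

Theorem~\ref{main} allows any number of simultaneous convex constraints on the state, the input and the output, together with an average cost. It allows any order, and repeated poles or zeros on the unit circle. None of these affects the constant. Consequently, no other method of proof can lower the amplitude permitted by the entropy bound by more than a factor of $\eu$ in this setting.

The hypotheses on the loop do matter. With output feedback, nonminimum-phase zeros and longer delays add a cost that the entropy bound omits, already for $p=2$ \citep{bmf}; our achievability results for such plants require the state. The construction also proves existence only: we give no bound on the memory $N$ or on the work needed to evaluate \eqref{controller}.

\section{Conclusion}

For controllable single-input LTI plants with state feedback and bounded input disturbances, entropy determines the tolerable disturbance amplitude for every convex specification within a factor of $\eu$, and this factor is sharp. The reason is that each step of minimax dynamic programming is a Steiner symmetrization, which preserves volume. For i.i.d.\ uniform disturbances, the $\mathcal L_p$ bounds of \citet{fz} inherit the same factor. For i.i.d.\ disturbances of finite variance and entropy and a plant with a pole outside the unit circle, their bound on the error is exact only in the Gaussian quadratic case.

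We have not determined the best constant for the $\mathcal L_p$ criteria alone, which may be smaller than $\eu$. Plants with several inputs and efficient implementations of the controller are also left open here.

\begin{thebibliography}{99}

\bibitem[Anstee et~al.(2002)]{ars}
Anstee, R.~P., R\'onyai, L., and Sali, A. (2002). Shattering news. \emph{Graphs and Combinatorics}, 18:59--73.

\bibitem[Bambah and Roth(1952)]{bambah}
Bambah, R.~P. and Roth, K.~F. (1952). A note on lattice coverings. \emph{Journal of the Indian Mathematical Society}, 16:7--12.

\bibitem[Banaszczyk(1998)]{banaszczyk}
Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 12(4):351--360.

\bibitem[Bertsekas and Rhodes(1971)]{br}
Bertsekas, D.~P. and Rhodes, I.~B. (1971). On the minimax reachability of target sets and target tubes. \emph{Automatica}, 7(2):233--247.

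\bibitem[Bode(1945)]{bode}
Bode, H.~W. (1945). \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand.

\bibitem[Braslavsky et~al.(2007)]{bmf}
Braslavsky, J.~H., Middleton, R.~H., and Freudenberg, J.~S. (2007). Feedback stabilization over signal-to-noise ratio constrained channels. \emph{IEEE Transactions on Automatic Control}, 52(8):1391--1403.

\bibitem[Cover and Thomas(2006)]{ct}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}. Wiley, 2nd edition.

\bibitem[Dahleh and Pearson(1987)]{dp}
Dahleh, M.~A. and Pearson, J.~B. (1987). $\ell^1$-optimal feedback controllers for MIMO discrete-time systems. \emph{IEEE Transactions on Automatic Control}, 32(4):314--322.

\bibitem[Dahleh and Shamma(1992)]{ds}
Dahleh, M.~A. and Shamma, J.~S. (1992). Rejection of persistent bounded disturbances: Nonlinear controllers. \emph{Systems \& Control Letters}, 18(4):245--252.

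\bibitem[Eysenbach and Levine(2022)]{el}
Eysenbach, B. and Levine, S. (2022). Maximum entropy RL (provably) solves some robust RL problems. In \emph{International Conference on Learning Representations}.

\bibitem[Fang and Zhu(2020)]{fz}
Fang, S. and Zhu, Q. (2020). Fundamental limits of controlled stochastic dynamical systems: An information-theoretic approach. arXiv:2012.12174.

\bibitem[Grenander and Szeg\H{o}(1958)]{gs}
Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.

\bibitem[Guo et~al.(2026)]{gfl}
Guo, S., Fang, E.~X., and Lu, J. (2026). Vector balancing via directional total variation. arXiv:2609.11189.

\bibitem[Hoyer et~al.(2009)]{hoyer}
Hoyer, P.~O., Janzing, D., Mooij, J.~M., Peters, J., and Sch\"olkopf, B. (2009). Nonlinear causal discovery with additive noise models. In \emph{Advances in Neural Information Processing Systems 21}.

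\bibitem[Kostina and Hassibi(2019)]{kh}
Kostina, V. and Hassibi, B. (2019). Rate-cost tradeoffs in control. \emph{IEEE Transactions on Automatic Control}, 64(11):4525--4540.

\bibitem[Martins and Dahleh(2008)]{md}
Martins, N.~C. and Dahleh, M.~A. (2008). Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance. \emph{IEEE Transactions on Automatic Control}, 53(7):1604--1615.

\bibitem[Martins et~al.(2007)]{mdd}
Martins, N.~C., Dahleh, M.~A., and Doyle, J.~C. (2007). Fundamental limitations of disturbance attenuation in the presence of side information. \emph{IEEE Transactions on Automatic Control}, 52(1):56--66.

\bibitem[Okano et~al.(2009)]{okano}
Okano, K., Hara, S., and Ishii, H. (2009). Characterization of a complementary sensitivity property in feedback control: An information theoretic approach. \emph{Automatica}, 45(2):504--509.

\bibitem[Rosenblatt(1995)]{rosenblatt}
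Rosenblatt, M. (1995). Prediction and non-Gaussian autoregressive stationary sequences. \emph{Annals of Applied Probability}, 5(1):239--247.

\bibitem[Schneider(2014)]{schneider}
Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, 2nd edition.

\bibitem[Shamma(1996)]{shamma}
Shamma, J.~S. (1996). Optimization of the $\ell^\infty$-induced norm under full state feedback. \emph{IEEE Transactions on Automatic Control}, 41(4):533--544.

\bibitem[Stoorvogel(1995)]{stoorvogel}
Stoorvogel, A.~A. (1995). Nonlinear $L_1$ optimal controllers for linear systems. \emph{IEEE Transactions on Automatic Control}, 40(4):694--696.

\bibitem[Szehr and Zarouf(2021)]{sz}
Szehr, O. and Zarouf, R. (2021). Explicit counterexamples to Sch\"affer's conjecture. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 146:1--30.

\bibitem[Zang and Iglesias(2003)]{zang}
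Zang, G. and Iglesias, P.~A. (2003). Nonlinear extension of Bode's integral based on an information-theoretic interpretation. \emph{Systems \& Control Letters}, 50(1):11--19.

\end{thebibliography}
\end{document}
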